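\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}

\begin{document}
\title{Exact Asymptotics of the Optimal Error Probability of Partial-Erasure Channels on an Interval below the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $q$-ary partial erasure channel (QPEC) replaces a symbol, with probability $\varepsilon>0$, by a random set of $M$ symbols containing it. We ask by how much the best code for this channel outperforms a random code. For $2\le M<q$, and for all rates in an explicit interval $[R_1,\Rcr)$ below the critical rate, we prove that the least block error probability of a code with $N$ words of length $n$ is $\frac N2\big(\frac{1-\varepsilon+\varepsilon M}{q}\big)^n$, up to an exponentially small relative error. At these rates no code improves on random coding even by a constant factor. At the same rates, the least maximal check degree with which low-density parity-check (LDPC) codes attain this optimum under maximum-likelihood decoding is $(1+o(1))\ln n/\ln(1/R_1)$. Finally, for fixed $M$ and $\varepsilon$ and large fields of square order, we find the error exponent below $R_1$ to within $O(q^{-1/2})$, and show that the endpoint $R_1$ is asymptotically best possible.
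\end{abstract}

\section{Introduction}
A fast read of a multi-level memory cell may narrow the stored level down to a few candidates without identifying it. Cohen and Cassuto \cite{CC14,CC16} modeled this by the {\em $q$-ary partial erasure channel} (QPEC). They found its capacity and studied the decoding thresholds of low-density parity-check (LDPC) codes over it. A memory must also fail very rarely, so it is natural to ask how small the block error probability on the QPEC can be, and whether LDPC codes can reach that minimum.

Above the critical rate $\Rcr$, the random-coding bound \cite{Gallager} and the sphere-packing bound \cite{SGB} have the same exponent. For symmetric channels, Altu\u{g} and Wagner \cite{AW} determined the optimal error probability there up to a constant factor, and asked for bounds whose ratio tends to one. Below $\Rcr$, the two classical exponents differ. Building on Litsyn \cite{Litsyn}, Barg and McGregor \cite{BM} showed that the random-coding exponent remains correct just below $\Rcr$ for sufficiently noisy binary symmetric channels. Dalai and Polyanskiy \cite{DP} used related methods to bound the exponent of typewriter channels. These results concern exponents only. The rates below $\Rcr$ are especially important for the QPEC: when every symbol is partially erased, $\Rcr$ equals the capacity.

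For every QPEC whose erasures are strictly partial, we determine the optimal error probability itself, up to a factor tending to one, on an explicit interval $[R_1,\Rcr)$. We know of no earlier result of this precision at positive rates below the critical rate. The key observation is that partial erasures can be traded for a smaller number of full erasures. The trade preserves all pairwise confusion probabilities and cannot make ambiguity more likely, but it lowers the critical rate.

Section \ref{sec_model} defines the problem, and Section \ref{sec_tools} develops three tools for the converse. The optimal error probability is found in Section \ref{sec_main}, and the check degree needed to attain it in Section \ref{sec_ldpc}. Section \ref{sec_low} treats the rates below $R_1$.

\section{Maximum-Likelihood Decoding for the QPEC}
\label{sec_model}
\subsection{Channel model}
The input $x$ belongs to an alphabet of size $q$, which is GF($q$) whenever codes are linear. With probability $1-\varepsilon$ the output is $\{x\}$. Otherwise it is a uniformly random set of $M$ symbols containing $x$. The capacity is $C=1-\varepsilon\log_qM$ \cite{CC14}. Unless stated otherwise, we assume
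\[2\le M<q,\qquad 0<\varepsilon\le1 .\]
The output contains one given wrong symbol with probability $\theta$, and two given wrong symbols with probability $\theta_2$, where
\begin{equation}
\theta=\varepsilon\,\frac{M-1}{q-1}<1,\qquad \theta_2=\theta\,\frac{M-2}{q-2}<\theta .
\end{equation}
It contains an independent uniform symbol with probability
\begin{equation}
\rho=\frac{1+(q-1)\theta}{q}=\frac{1-\varepsilon+\varepsilon M}{q}.
\end{equation}
Rates are measured in $q$-ary symbols per channel use. Define
\begin{equation}
R_1=1-\frac{\theta}{\rho}=\frac{1-\theta}{q\rho},\qquad
\Rcr=1-\frac{\varepsilon M}{q\rho}\log_qM .
\end{equation}
Here $\Rcr$ is the critical rate of the QPEC, and $R_1$ is that of the $q$-ary erasure channel (QEC) with erasure probability $\theta$. The inequality $R_1<\Rcr$ is equivalent to $\frac{M\ln M}{M-1}<\frac{q\ln q}{q-1}$, which holds because $M<q$.

As an example, for $q=16$, $M=4$ and $\varepsilon=1$ we get $R_1=0.2$ and $\Rcr=C=0.5$. For $q=16$, $M=2$ and $\varepsilon=1/2$ we get $R_1\approx0.644$, $\Rcr\approx0.833$ and $C=0.875$.

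\subsection{Error probability and random coding}
A {\em code} is an indexed family of $N$ words of length $n$, with repetitions allowed. The transmitted index is uniform. The {\em list} consists of the indices whose words lie, position by position, in the output sets. Denote its size by $L$.

Given the output, the transmitted index is uniform on the list. The maximum-likelihood (ML) error probability is therefore $P_e=\E[1-1/L]$. We also use the {\em ambiguity probability} $P_a=\Pr(L\ge2)$, which is the failure probability of the best decoder that never outputs a wrong message. Clearly,
\begin{equation}
\label{sandwich}
P_a\le 2P_e\le \E[L-1].
\end{equation}
For a linear code, $\E[L-1]=\sum\theta^{\wt(x)}$, summed over the nonzero codewords, where $\wt$ is the Hamming weight.

Let $P_e^*(n,N)$ and $P_a^*(n,N)$ be the minima over all codes. Averaging \eqref{sandwich} over $N$ independent uniform words gives
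\begin{equation}
\label{random}
P_a^*(n,N)\le 2P_e^*(n,N)\le (N-1)\rho^n .
\end{equation}
A sequence of codes {\em has rate $R$} if $\frac1n\log_qN\to R$. Throughout, $c$ denotes a positive constant that does not depend on the block length and may change between occurrences.

\section{Tools for the Converse}
\label{sec_tools}
\subsection{Trading partial erasures for full erasures}
Call a channel a {\em substitute} if, for some $a\in[0,1]$, it acts as the QPEC with probability $a$, outputs the whole alphabet with probability $(1-a)\theta$, and outputs $\{x\}$ otherwise. The extreme cases are the QPEC and the QEC with erasure probability $\theta$. A mixture of substitutes is a substitute. The following lemma uses the one-coordinate-at-a-time comparison known from percolation theory \cite{McDiarmid}.

\begin{lem}
\label{lem_compare}
\emph{(Comparison)} For any code, replacing the QPEC at each position by a substitute, acting independently of the other positions, does not increase $P_a$.
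\end{lem}
\begin{proof}
Replace one position $t$ at a time. Fix the transmitted word $x$ and the outputs at all other positions. Let $B$ be the set of symbols at position $t$ of the other codewords that are compatible with these outputs. If $B$ is empty or contains $x_t$, the output at $t$ does not affect ambiguity. Otherwise, ambiguity occurs exactly when this output meets $B$. For the QPEC, this has some probability $h\ge\theta$. For the substitute, it has probability $ah+(1-a)\theta\le h$.
\end{proof}

\subsection{The size of the list}
Fix sizes $k_1,\dots,k_n$. A {\em box} is a product of $n$ sets with these sizes. Let $\varphi$ be the fraction of the boxes that contain a codeword.

\begin{lem}
\label{lem_size}
\emph{(List size)} Suppose that the output is a uniformly random box containing the transmitted word. If $0<\ell\le\varphi^{-1}N\prod_t(k_t/q)$ and $K\ge1$, then
\begin{equation}
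\E\big[\min(L,K\ell)\,\mathbf 1\{L\ge \ell/K\}\big]\ge(1-2/K)\,\ell .
\end{equation}
\end{lem}
\begin{proof}
A box with $L$ codewords is received with probability $L/\big(N\prod_t\binom{q-1}{k_t-1}\big)$. There are $\varphi\prod_t\binom{q}{k_t}$ boxes with $L\ge1$, so $\E[1/L]\le1/\ell$. Hence $\E[1/\min(L,K\ell)]\le(1+1/K)/\ell$, and Jensen's inequality gives $\E\min(L,K\ell)\ge(1-1/K)\ell$. The event $L<\ell/K$ contributes at most $\ell/K$ to this expectation.
\end{proof}

We use this lemma together with the following fact: a lower bound on $P_a$ for all codes of one size holds for all larger codes. To see this, choose a uniformly random subcode of the smaller size containing the transmitted index. Given the subcode, that index is uniform on it.

\subsection{Small codes on a very noisy channel}
For small $\tau>0$, let $T_\tau$ be the channel that outputs the whole alphabet with probability $1-\tau$, outputs $\{x\}$ with probability $\tau/2$, and acts as the QPEC with probability $\tau/2$. Its counterparts of $\theta$, $\theta_2$ and $\rho$ are
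\begin{gather*}
\beta=1-\tau+\tau\theta/2,\qquad \beta_2=\beta-\tau(\theta-\theta_2)/2,\\
\rho_\tau=\big(1+(q-1)\beta\big)/q .
\end{gather*}
We consider codes of rate about $\tau^{3/2}$. This is well below $\tau$, so either two words are close or two competitors rarely survive together. It is also well above $\tau^2\ln(1/\tau)$, so the expected number of competitors is essentially at least that of a random code.

The proof combines Delsarte's inequality \cite{Delsarte} with Bonferroni's, as in \cite{Litsyn,BM}, but retains the constant factor. A Euclidean analogue of estimate \eqref{energy} below appears in \cite{CdCI}.

\begin{lem}
\label{lem_small}
\emph{(Ambiguity of small codes)} Fix a sufficiently small $\tau>0$. Every code of length $s$ with $L$ words, where
\begin{equation}
\label{window}
\tfrac14\tau^{3/2}s\le\log_qL\le4\tau^{3/2}s,
\end{equation}
has $P_a\ge(1-O(e^{-cs}))\,L\rho_\tau^s$ over $T_\tau$. The constants depend only on $\tau$ and the QPEC.
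\end{lem}
\begin{proof}
Put $b=-\ln\beta=\Theta(\tau)$. Identify the alphabet with $\mathbb Z_q$, and denote the words by $x^1,\dots,x^L$. When $i$ is transmitted, $j$ is in the list with probability $p_{ij}=\beta^{\wt(x^i-x^j)}$.

{\em Step 1: close pairs.} If two of the words are within distance $s/4$, then $P_a\ge e^{-bs/4}/L$. For small $\tau$ we have $\rho_\tau\le(1+\beta)/2\le e^{-b/3}$, and $L^2\le e^{bs/12}$ by \eqref{window}. Thus $P_a\ge L\rho_\tau^s$. Assume from now on that all distances exceed $s/4$.

{\em Step 2: two competitors.} For distinct $i,j,k$, let $p_{ijk}$ be the probability that both $j$ and $k$ are in the list when $i$ is transmitted. The ratio $p_{ijk}/\sqrt{p_{ij}p_{ik}}$ is a product over positions. The factor is $1$ where $x^j$ and $x^k$ agree. Where they differ, it is $\sqrt\beta$ if one of them agrees with $x^i$, and $\beta_2/\beta$ otherwise. With $\kappa=\max(\sqrt\beta,\beta_2/\beta)=1-\Theta(\tau)$, we get
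\[p_{ijk}\le\kappa^{s/4}(p_{ij}+p_{ik})/2 .\]
Bonferroni's inequality now gives
\[P_a\ge\big(1-L\kappa^{s/4}\big)\,\frac1L\sum_{i\ne j}p_{ij}.\]
For small $\tau$, \eqref{window} implies $L\kappa^{s/4}\le e^{-cs}$. It remains to prove
\begin{equation}
\label{energy}
\sum_{i\ne j}p_{ij}\ge\big(1-O(e^{-cs})\big)L^2\rho_\tau^s .
\end{equation}

{\em Step 3: one competitor.} For $z\in\mathbb Z_q^s$, define
\[u(z)=b\sum_{t=1}^s\big(\mathbf 1\{z_t=0\}-1/q\big),\qquad f(z)=\sum_{r=0}^{\nu}\frac{u(z)^r}{r!},\]
where $\nu$ is the least odd integer with $\nu\ge2b^2s$. Since $\nu$ is odd, $e^u\ge f$ everywhere. Let $Z$ be uniform on $\mathbb Z_q^s$.

The function $u$ is a nonnegative combination of characters of $\mathbb Z_q^s$, and hence so are its powers and $f$. Therefore $\E\,u(Z)^r\ge0$ for every $r$. Writing $f=\sum_\chi\hat f(\chi)\chi$, we also have
\[\sum_{i,j}f(x^i-x^j)=\sum_\chi\hat f(\chi)\Big|\sum_i\chi(x^i)\Big|^2\ge L^2\,\E f(Z).\]
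By the nonnegativity of the moments and Hoeffding's lemma,
\begin{align*}
\E e^{u(Z)}-\E f(Z)&=\sum_{r>\nu}\frac{\E\,u(Z)^r}{r!}\le e^{-\nu}\,\E e^{e\cdot u(Z)}\\
&\le e^{-\nu+e^2b^2s/8}\le e^{-b^2s}.
\end{align*}
Since $b\le1$, each diagonal term satisfies
\[f(0)\le\sum_{r\le\nu}\frac{(bs)^r}{r!}\le b^{-\nu}e^{b^2s}\le b^{-2}e^{b^2s(1+2\ln(1/b))}.\]
For small $\tau$, \eqref{window} then gives $f(0)/L=O(e^{-cs})$. As $\E e^{u(Z)}\ge1$, we conclude that
\begin{align*}
\sum_{i\ne j}e^{u(x^i-x^j)}&\ge L^2\,\E f(Z)-Lf(0)\\
&\ge\big(1-O(e^{-cs})\big)L^2\,\E e^{u(Z)} .
\end{align*}
This is \eqref{energy}, because $\beta^{\wt(z)}=e^{-bs(1-1/q)}e^{u(z)}$ and $\E\beta^{\wt(Z)}=\rho_\tau^s$.
\end{proof}

\section{The Optimal Error Probability}
\label{sec_main}
\subsection{A two-stage lower bound}
We now choose a substitute whose output can be disclosed in two stages. The first stage leaves a list of the size required by Lemma \ref{lem_small}, and the second stage is $T_\tau$. Producing a list and then treating it as a low-rate code is the idea behind the straight-line bound of \cite{SGB}.

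Define
\begin{equation}
\sigma_0=\frac{\theta\rho_\tau}{\beta\rho},\qquad R_*=1-\sigma_0\big(1-\tau^{3/2}\big).
\end{equation}
Since $\rho_\tau/\beta=1+(1-\beta)/(q\beta)$, the number $\sigma_0$ exceeds $1-R_1$ by $\Theta(\tau)$. We fix $\tau$ small enough that Lemma \ref{lem_small} holds, $\tau<1/2$, $\beta>\theta$, and
\[0<R_*<R_1 .\]
The second part of the next proposition will be used for LDPC codes.

\begin{prop}
\label{prop_main}
\emph{(Converse)} For every $R\in[R_*,\Rcr)$ there is $\zeta\in(0,1-R)$ with the following property. Every sequence of codes of rate $R$ satisfies
\begin{equation}
\label{converse}
P_a\ge\big(1-O(e^{-cn})\big)N\rho^n .
\end{equation}
If the codes are linear and satisfy $m$ linearly independent parity checks of weight at most $d$, where $md\le\zeta n$, then the right-hand side may be multiplied by $q^{mR_1^d}$.
\end{prop}
\begin{proof}
Write $R=\alpha\Rcr+(1-\alpha)R_*$ with $0\le\alpha<1$, and put
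\[\sigma=(1-\alpha)\sigma_0,\qquad \Lambda=\sigma\tau^{3/2}n,\qquad \zeta=\sigma\tau^{3/2}/20 .\]
Then $\zeta<\sigma(1-\tau^{3/2})\le1-R$. Let $J$ be the union of the supports of the $m$ checks, so that $|J|\le\zeta n$. For a general code, take $m=0$ and $J=\emptyset$.

{\em Step 1: the substitute.} In the first stage, the positions in $J$ pass through the QEC with erasure probability $\theta$. Every other position, independently,
\begin{itemize}
\item passes through the QPEC, with probability $\alpha$;
\item is {\em deferred} and displays the whole alphabet, with probability $(1-\alpha)\theta/\beta$;
\item is revealed, with the remaining probability.
\end{itemize}
In the second stage, the deferred positions pass through $T_\tau$.

Given that the first option is not chosen, a position ends up passing through the QPEC with probability $a=\theta\tau/(2\beta)$. It ends up fully erased with probability $\theta(1-\tau)/\beta=(1-a)\theta$. Every position therefore uses a substitute. By Lemma \ref{lem_compare}, it suffices to bound $P_a$ in this experiment.

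{\em Step 2: a change of measure.} The {\em pattern} consists of the set of deferred positions, whose size we denote by $s$, and the sizes $k_1,\dots,k_n$ of the first-stage outputs. It is independent of the transmitted word. Consider the weight
\[W=\rho_\tau^s\prod_t(k_t/q).\]
It is a product of independent factors, one per position, and each factor has mean $\rho$. This is immediate for the QPEC and the QEC, and for the other two options it follows from
\[\frac{\theta}{\beta}\,\rho_\tau+\Big(1-\frac\theta\beta\Big)\frac1q=\rho .\]
Let $\tilde P$ be the law on patterns with density $W/\rho^n$, and let $\tilde\E$ be its expectation. Under $\tilde P$ the positions are still independent. A position in $J$ is revealed with probability $(1-\theta)/(q\rho)=R_1$. A position $t\notin J$ is deferred with probability $\sigma$, and
\[\tilde\E\log_q\frac{q}{k_t}=\alpha\Rcr+(1-\alpha)(1-\sigma_0)=R-\sigma\tau^{3/2}.\]

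Let $F$ be the number of the $m$ checks all of whose positions are revealed, and put
\[\ell=q^FN\prod_t(k_t/q).\]
Both $F$ and $|J|$ are at most $\Lambda/20$, and $\log_qN=nR+o(n)$. By Hoeffding's inequality, the event
\[G=\Big\{|\log_q\ell-\Lambda|\le\tfrac{\Lambda}{4},\ \ |\tau^{3/2}s-\Lambda|\le\tfrac{\Lambda}{4}\Big\}\]
has $\tilde P(G)=1-O(e^{-cn})$.

{\em Step 3: the list.} Fix a pattern in $G$, and let $K=q^{\Lambda/4}$. A box containing a codeword satisfies $F$ independent linear equations on its revealed symbols. Thus $\varphi\le q^{-F}$, and Lemma \ref{lem_size} applies with this $\ell$ to the size $L$ of the first-stage list.

Given the first-stage output, the transmitted index is uniform on that list. The restrictions of its words to the deferred positions form a code of length $s$, which is used over $T_\tau$. For large $n$, every size between $\ell/K$ and $\lceil K\ell\rceil$ satisfies \eqref{window}. By Lemma \ref{lem_small}, passing to a subcode if $L>\lceil K\ell\rceil$, the conditional ambiguity probability is at least
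\[\big(1-O(e^{-cn})\big)\,\rho_\tau^s\,\min(L,K\ell)\,\mathbf 1\{L\ge\ell/K\}.\]
Averaging with Lemma \ref{lem_size}, and then over the patterns, we get
\begin{align*}
P_a&\ge\big(1-O(e^{-cn})\big)\,\E\big[\mathbf 1_G\,\ell\rho_\tau^s\big]\\
&=\big(1-O(e^{-cn})\big)\,N\rho^n\,\tilde\E\big[\mathbf 1_G\,q^F\big].
\end{align*}
Finally, $\tilde\E[\mathbf 1_Gq^F]\ge\tilde P(G)\,q^{\tilde\E[F|G]}$ by Jensen's inequality, and $\tilde\E[F|G]\ge mR_1^d-n\tilde P(G^c)$. Both claims follow.
\end{proof}

\subsection{Exact asymptotics}
We can now state the main result.

\begin{thm}
\label{thm_main}
\emph{(Optimal error probability of the QPEC)} Let $2\le M<q$ and $0<\varepsilon\le1$. Suppose that $\frac1n\log_qN\to R$, where $R\in[R_*,\Rcr)$. This range includes all of $[R_1,\Rcr)$. Then
\begin{equation}
\label{exact}
P_e^*(n,N)=\big(1+O(e^{-cn})\big)\,\frac N2\Big(\frac{1-\varepsilon+\varepsilon M}{q}\Big)^n,
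\end{equation}
and $P_a^*(n,N)=(1+O(e^{-cn}))N\rho^n$.
\end{thm}
\begin{proof}
Combine \eqref{random} and \eqref{converse}.
\end{proof}

The proof used $M<q$ only through $\theta<1$ and $\theta_2<\theta$. On the binary erasure channel ($M=q=2$, $0<\varepsilon<1$) there are no two distinct wrong symbols, so Lemma \ref{lem_small} holds with $\kappa=\sqrt\beta$. Theorem \ref{thm_main} therefore holds for this channel as well, on the nonempty interval $[R_*,\Rcr)$, where now $\Rcr=R_1$.

In contrast, \eqref{exact} is false for the QEC over a field with $q\ge3$. There the list size of a linear code is a power of $q$, so $P_e\le\E[L-1]/q$, and random linear codes achieve $N\rho^n/q$.

When $\varepsilon=1$, the QPEC has zero dispersion. The largest size $N^*(n,p)$ of a code with $P_e\le p$ is then known to be of order $q^{nC}=(q/M)^n$ \cite[Thm.~5(c)]{AW}. We obtain the constant for small $p$.

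\begin{cor}
\label{cor_fixed}
\emph{(Small fixed error probability)} For $2\le M<q$ and $\varepsilon=1$,
\[\lim_{p\to0}\ \limsup_{n\to\infty}\left|\frac{N^*(n,p)}{2p\,(q/M)^n}-1\right|=0 .\]
\end{cor}
\begin{proof}
Here $\rho=M/q$ and $\Rcr=C$. By \eqref{random}, $N^*(n,p)\ge2p\rho^{-n}$.

For the upper bound, fix $\eta>0$ and $R\in(R_1,C)$, and put
\[\lambda=2(1+\eta)p,\qquad n_0=\Big\lceil\frac{\log_q(1/\lambda)}{C-R}\Big\rceil,\qquad \ell=\lambda\rho^{-n_0}.\]
As $p\to0$, we have $n_0\to\infty$ and $\ell=q^{n_0R+O(1)}$. Consider a code with $n>n_0$ and $N\ge\lambda\rho^{-n}$. Disclose the first $n-n_0$ outputs, and apply Lemma \ref{lem_size} with this $\ell$ and $K=n_0$. On the remaining positions, lists of size between $\ell/K$ and $\lceil K\ell\rceil$ are codes of rate $R+o(1)$. By \eqref{converse},
\[P_a\ge(1-o(1))\,\rho^{n_0}\ell=(1-o(1))\lambda\]
as $p\to0$, uniformly in $n$. Hence $P_e\ge P_a/2>p$ for small $p$.
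\end{proof}

\section{The Check Degree of Optimal LDPC Codes}
\label{sec_ldpc}
Say that a linear code has {\em check degree at most $d$} if it has a parity-check matrix whose rows have weight at most $d$. On binary-input symmetric channels, sparse checks are known to force a gap to capacity \cite{SU}. Theorem \ref{thm_main} lets us find their cost in error probability on the QPEC. Define
\[d^*(n)=\frac{\ln n}{\ln(1/R_1)} .\]

\begin{thm}
\label{thm_ldpc}
\emph{(Check-degree threshold)} Let $q$ be a prime power, $2\le M<q$, $0<\varepsilon\le1$, $R\in[R_*,\Rcr)$ and $\eta>0$.
\begin{enumerate}
\item Linear codes of rate $R$ and check degree at most $d=d(n)$ satisfy
\[P_e/P_e^*(n,N)\ge(1-o(1))\,q^{\lfloor\zeta n/d\rfloor R_1^d},\]
with $\zeta$ as in Proposition \ref{prop_main}. This ratio grows exponentially if $d$ is bounded, and tends to infinity if $d\le(1-\eta)d^*(n)$.
\item There are linear codes of rate $R$ and check degree at most $(1+\eta)d^*(n)$ whose ML error probability satisfies $P_e/P_e^*(n,N)\to1$.
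\end{enumerate}
\end{thm}

For the second part we use a standard fact about expanders \cite[Ch.~8]{mct}. For each fixed $d_c\ge8$ there is $\gamma_0>0$ such that, for all large $n$ divisible by $d_c$, some $(8,d_c)$-regular bipartite graph with $n$ left nodes has the following property: every set of $w\le\gamma_0n$ left nodes has at least $6w$ neighbors. Counting edges shows that at least $4w$ of these neighbors are joined to the set by exactly one edge.

\begin{proof}
For the first part, the parity-check matrix has rank $(1-R)n+o(n)>\zeta n$. Apply Proposition \ref{prop_main} to $\lfloor\zeta n/d\rfloor$ independent rows, and use \eqref{sandwich} and \eqref{random}. If $d\le(1-\eta)d^*(n)$, then $R_1^d\ge n^{\eta-1}$, so the ratio tends to infinity.

For the second part, let $m=\lfloor(1-R)n\rfloor$ and $d_0=\lceil(1+\eta/2)d^*(n)\rceil$. Take an expander as above with a constant $d_c>8/(1-R)$. Delete fewer than $d_c$ left nodes to leave exactly $n$, and pad its adjacency matrix with zero rows. This gives an $m\times n$ matrix $H_0$ with bounded row weights, such that $\wt(H_0x)\ge4\,\wt(x)$ whenever $\wt(x)\le\gamma_0n$.

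Form $H$ by adding $d_0$ independent, uniformly random vectors of weight one to each row of $H_0$. Its rows have weight at most $d_0+O(1)$, as required. For a word $x$ of weight $w=\delta n$, put $r(\delta)=1-q\delta/(q-1)$. The inner product of $x$ with a random vector of weight one has all its nontrivial Fourier coefficients equal to $r(\delta)$. Hence $x$ satisfies the checks of $H$ independently, each with probability at most
\[\pi(\delta)=\big(1+(q-1)|r(\delta)|^{d_0}\big)/q .\]
If $x$ violates a row of $H_0$, it satisfies the corresponding row of $H$ with probability at most $d_0\delta$.

There are at most $(eq/\delta)^w$ words of weight $w$. Fix $\delta_1\in(0,1/2)$ with $\delta_1\ln(eq/\delta_1)\le(1-R)/8$. We consider three ranges of weights.

{\em Range 1: $0<\delta\le d_0^{-2}$.} The expected number of codewords of weight $w$ is at most $(eq/\delta)^w(d_0\delta)^{4w}\le(eq/d_0^2)^w$. The sum over $w\ge1$ tends to zero.

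{\em Range 2: $d_0^{-2}<\delta\le\delta_1$.} Here
\[\pi(\delta)\le1-\tfrac12\big(1-e^{-\delta d_0}\big)\le e^{-\min(\delta d_0,1)/4}.\]
For large $n$ we also have $\delta\ln(eq/\delta)\le\frac{1-R}{8}\min(\delta d_0,1)$, since $\ln(eq/\delta)=o(d_0)$. The expected number of codewords in this range is thus at most $ne^{-cn/d_0}$, which tends to zero.

{\em Range 3: $\delta>\delta_1$.} Let $n\Delta$ be binomial with parameters $n$ and $\delta_0=(q-1)\theta/(q\rho)$, and note that $r(\delta_0)=R_1$. The expected sum of $\theta^{\wt(x)}$ over the codewords in this range is at most
\[q^{n-m}\rho^n\;\E\Big[\exp\big(qn|r(\Delta)|^{d_0}\big)\mathbf 1\{\Delta>\delta_1\}\Big].\]
On a small fixed neighborhood of $\delta_0$, the choice of $d_0$ gives $n|r|^{d_0}\to0$ uniformly. The probability that $\Delta$ lies outside this neighborhood is $O(e^{-cn})$. There we still have $n|r|^{d_0}=o(n)$, because $|r|\le1-\delta_1$ on $[\delta_1,1]$. The last expectation is therefore at most $1+o(1)$.

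With probability $1-o(1)$ the first two ranges contain no codeword. Conditioning on this event, we find an $H$ whose code satisfies
\[2P_e\le\sum_{x\ne0}\theta^{\wt(x)}\le(1+o(1))\,q^{n-m}\rho^n .\]
Its dimension is exactly $n-m$ for large $n$, since a subcode of dimension $n-m+1$ would contradict \eqref{converse}. Theorem \ref{thm_main} completes the proof.
\end{proof}

\section{Bounds for Lower Rates}
\label{sec_low}
We now ask how far down Theorem \ref{thm_main} could extend. Define the error exponent
\[E(R)=\limsup_{n\to\infty}\,-\tfrac1n\log_qP_e^*\big(n,\lceil q^{nR}\rceil\big),\]
and let $R_0=-\log_q\rho$. By \eqref{random}, $E(R)\ge R_0-R$, with equality wherever \eqref{exact} holds. Let $D$ and $h$ denote the binary divergence and the binary entropy, both in base $q$. Put
\begin{equation}
\label{U_def}
U(R)=D(1-R\,\|\,\theta)=R_0-R+D(R\,\|\,R_1).
\end{equation}
The second equality follows from $\theta=\rho(1-R_1)$ and $1-\theta=q\rho R_1$.

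Our lower bound uses algebraic-geometry codes, which were applied to the exponent of the $q$-ary symmetric channel in \cite{KTV}.

\begin{thm}
\label{thm_tvz}
\emph{(Tsfasman--Vl\u{a}du\c{t}--Zink \cite{TVZ})} Let $q$ be the square of a prime power, $\gamma=1/(\sqrt q-1)$ and $0<R<1-\gamma$. There are arbitrarily long linear codes over GF($q$) with rate at least $R$ and relative distance at least $1-R-\gamma-o(1)$.
\end{thm}

\begin{thm}
\label{thm_low}
\emph{(The exponent below $R_1$)} For $0<R\le R_1$, we have $E(R)\le U(R)$. If in addition $q$ is the square of a prime power and $R+\gamma\le R_1$, then
\begin{equation}
\label{ag}
E(R)\ge U(R+\gamma)+\log_q(1-\theta).
\end{equation}
\end{thm}
\begin{proof}
For the upper bound, use Lemma \ref{lem_compare} to pass to the QEC with erasure probability $\theta$. Exactly $k=\lfloor nR\rfloor-1$ positions are revealed with probability $q^{-nU(R)+o(n)}$. For any $k$ positions, at most $q^k\le N/q$ indices are identified by their symbols there. Given this event, ambiguity thus has probability at least $1-1/q$.

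For the lower bound, take the codes of Theorem \ref{thm_tvz}, with distance at least $w_0=(1-R-\gamma)n+o(n)$. A codeword with a given support of size $w\ge w_0$ is determined by $w-w_0+1$ of its nonzero symbols. Therefore
\[\sum_{x\ne0}\theta^{\wt(x)}\le\sum_{w\ge w_0}\binom nw(q-1)^{w-w_0+1}\theta^w .\]
The terms are proportional to the binomial probabilities with parameter $\delta_0=(1-1/q)(1-R_1)$. Since $1-R-\gamma>\delta_0$, they are decreasing for large $n$. The sum is at most
\[nq\binom n{w_0}\theta^{w_0}\le(1-\theta)^{-n}q^{-nU(R+\gamma)+o(n)}.\]
This also bounds $P_e$ for any subcode with $\lceil q^{nR}\rceil$ words.
\end{proof}

\begin{cor}
\emph{(Large alphabets)} Fix $M$ and $\varepsilon$, and let $q\to\infty$ through squares of prime powers. Uniformly in $0<R\le R_1$,
\[E(R)=R_0-R+D(R\,\|\,R_1)-O(q^{-1/2}).\]
For large $q$, we have $E(R)>R_0-R$ whenever $0<R\le R_1-q^{-1/4}\sqrt{\ln q}$. In particular, \eqref{exact} fails at these rates.
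\end{cor}
\begin{proof}
In this limit $\theta=\Theta(1/q)$, $\gamma\sim q^{-1/2}$ and $R_1\to1/(1+\varepsilon(M-1))\in(0,1)$. If $R+\gamma\le R_1$, the first claim follows from Theorem \ref{thm_low} and
\[U(R)-U(R+\gamma)\le h(\gamma)+\gamma\log_q(1/\theta)=O(\gamma).\]
Otherwise $D(R\|R_1)=O(\gamma^2)$, and we use $R_0-R\le E(R)\le U(R)$.

For the second claim, \eqref{U_def}, \eqref{ag} and Pinsker's inequality give
\begin{align*}
E(R)-(R_0-R)&\ge\frac{2(R_1-R-\gamma)^2}{\ln q}-\gamma-O(1/q)\\
&\ge(1-o(1))\,q^{-1/2}. \qedhere
\end{align*}
\end{proof}

For fixed $R$ below the limit of $R_1$, the term $D(R\|R_1)$ has order $1/\ln q$, so it dominates the error term.

\section{Conclusion}
For $M<q$ and $R_1\le R<\Rcr$, we showed that the union bound for random codes gives the optimal error probability of the QPEC, including its constant. LDPC codes attain this optimum under ML decoding with check degree about $\ln n/\ln(1/R_1)$, and no smaller multiple of $\ln n$ suffices. Two questions remain open. The first is the lowest rate at which \eqref{exact} holds for a fixed alphabet, which Theorem \ref{thm_main} places strictly below $R_1$. The second is whether the optimum can be attained with efficient decoding for general $q$ and $M$.

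\end{document}
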